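\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Enoise}{\mathcal{E}_{noise}}

\title{A short proof of consistency for grouped multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks observed on a common set of nodes often come in groups, such as patients and controls. The GroupMultiNeSS model of \citet{kagan} splits each network into a shared, a group, and an individual low-rank component, and the main theorem for this model bounds the errors of a two-stage soft-thresholding estimator of all three. Its difficult step is to show that the errors made in different layers become small when averaged, and the existing proof does so by tracking the estimated eigenspaces. We give a short proof that never compares estimated and true eigenspaces. It uses the fact that, on the spectrum of a perturbed low-rank matrix, the soft-thresholding function is bounded by a parabola. Apart from a standard bound on the norm of the noise, only the Weyl and Cauchy--Schwarz inequalities are needed. The argument gives the full theorem, with explicit constants, for every network size, and under fewer assumptions.
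\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies in neuroscience, economics, and other fields record a collection of networks, or layers, on the same nodes. Low-rank models let these layers borrow strength from one another, either through a common invariant subspace \citep{arroyo} or by dividing the latent space into shared and individual parts, as in the MultiNeSS model \citep{multiness,tian}. The GroupMultiNeSS model of \citet{kagan} adds a third part, common to the layers of one group. Their main result, Theorem~4.1, bounds the Frobenius error of every component under Gaussian noise.

The estimator in that theorem is built by repeated soft thresholding, and the errors of earlier steps act as noise in later ones. To gain anything from pooling layers, one has to show that an average of thresholding errors is much smaller in operator norm than a single error. \citet{kagan} bound the rotation of each eigenspace with the $\sin\Theta$ theorem of \citet{caizhang}, and use this to control both the ranks of the estimates and the angles between pairs of estimated eigenspaces. They then split each error into three terms and sum each type of term with a lemma of \citet{multiness} on nearly orthogonal matrices. The Frobenius bounds come from a separate argument with the subdifferential of the nuclear norm, following \citet{klt}. We know of no other proof of the theorem.

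Here we replace this chain of arguments with a scalar inequality. Let $Z$ and $E$ be symmetric, let $\|E\|_2\le\rho$, and let the nonzero eigenvalues of $Z$ have magnitude at least $\gamma$. Then every eigenvalue $\mu$ of $Z+E$ satisfies
\[
(|\mu|-\rho)_+\le \mu^2/\gamma .
\]
On the kernel of $Z$ the matrix $Z+E$ acts as $E$, so the quadratic form of the thresholding error is at most $\rho^2/\gamma$ at unit vectors of that kernel. Up to this small term, an error is visible only in directions that overlap the \emph{true} column space. A single direction cannot have a large overlap with many nearly orthogonal spaces, and the bound on the average follows.

Several ingredients come from earlier work. We keep the outline of \citet{kagan}, who write each update as a thresholded perturbation of its target and treat the updates in order. Deducing a Frobenius bound from Weyl's inequality and a rank count is a textbook device; see \citet[Chapter~5]{rigollet} for hard thresholding. That the error of a low-rank approximation is of second order away from the signal space is known from Riemannian optimization \citep{wei} and from expansions of the truncated SVD \citep{vu}. Our bound on the overlaps uses the duality argument behind the Hal\'asz--Montgomery inequality \citep[Chapter~1]{montgomery}, and our noise bound follows \citet{davidson}. What we contribute is the parabola bound as a direct route to the second-order estimate, and the observation that this estimate is all the theorem needs.

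Section~\ref{sec:model} recalls the model and Section~\ref{sec:fit} the estimator. Section~\ref{sec:theory} states the theorem and compares it with the original, and Section~\ref{sec:discussion} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{The grouped multiplex model}\label{sec:model}

We use the notation of \citet{kagan}. There are $M=m_1+\dots+m_K$ layers on $n$ nodes, indexed by $\I=\{(k,\ell):1\le k\le K,\ 1\le \ell\le m_k\}$, where $k$ labels the group. With Gaussian edges, the adjacency matrices are
\begin{equation}\label{eq:model}
A_{k\ell}=S+Q_k+R_{k\ell}+E_{k\ell},\qquad (k,\ell)\in\I .
\end{equation}
The shared, group, and individual components $S$, $Q_k$, $R_{k\ell}$ are deterministic symmetric $n\times n$ matrices, possibly indefinite, of ranks $d_0$, $d_k$, $d_{k\ell}$. The noise matrices $E_{k\ell}$ are independent and symmetric, with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. The ranks, the number of groups, and the group sizes may all depend on $n$.

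\section{Fitting the model}\label{sec:fit}

For a symmetric matrix with spectral decomposition $Y=\sum_i\mu_iy_iy_i^\top$, soft thresholding of the singular values at level $\rho>0$ takes the form
\[
\T_\rho(Y)=\sum_{i=1}^n t_\rho(\mu_i)\,y_iy_i^\top,\qquad t_\rho(\mu)=\operatorname{sign}(\mu)(|\mu|-\rho)_+ .
\]
The theorem of \citet{kagan} concerns their Algorithm~1, run for one iteration in each stage, with unit learning rates and no refitting. As in their proof, the Gaussian loss of a layer is scaled so that its gradient is the fitted matrix minus the observed one. Given symmetric initializers $(S+Q_k)^{(0)}$ and $S^{(0)}$, the estimates are then
\begin{equation}\label{eq:updates}
\begin{aligned}
&\text{(Stage I)} & \hat R_{k\ell}&=\T_{\rho_{1k\ell}}\bigl(A_{k\ell}-(S+Q_k)^{(0)}\bigr), &\quad \widehat{S+Q}_k&=\T_{\rho_{1k}}(\tilde A_k),\\
&\text{(Stage II)} & \hat Q_k&=\T_{\rho_{2k}}\bigl(\tilde A_k-S^{(0)}\bigr), & \hat S&=\T_{\rho_2}\Bigl(\sum_{k=1}^K\frac{m_k}{M}(\tilde A_k-\hat Q_k)\Bigr),
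\end{aligned}
\end{equation}
where $\tilde A_k=m_k^{-1}\sum_{\ell=1}^{m_k}(A_{k\ell}-\hat R_{k\ell})$. The positive thresholds $\rho_{1k\ell},\rho_{1k},\rho_{2k},\rho_2$ are a reparametrization of the penalty coefficients of the algorithm. The initializers may depend on the data in any way.

\section{Consistency results}\label{sec:theory}

We first need some notation. Write $a\vee a'=\max(a,a')$, and let $\asymp$ denote equality up to constant factors. Let $\cos(Z_1,Z_2)$ be the largest value of $|x^\top y|$ over unit vectors $x\in\operatorname{col}(Z_1)$ and $y\in\operatorname{col}(Z_2)$, with empty maxima equal to zero. The similarity of the components is measured by
\begin{gather*}
s_{u,u}^{(k)}=\max_{\ell\ne\ell'}\cos(R_{k\ell},R_{k\ell'}),\qquad
s_{u,u}=\max_{(k,\ell)\ne(k',\ell')}\cos(R_{k\ell},R_{k'\ell'}),\\
s_{w,w}=\max_{k\ne k'}\cos(Q_k,Q_{k'}).
\end{gather*}
With $\bar E_k=m_k^{-1}\sum_\ell E_{k\ell}$ and $\bar E=M^{-1}\sum_{\I}E_{k\ell}$, let $\Enoise$ be the event that, for all $(k,\ell)\in\I$,
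\[
\|E_{k\ell}\|_2\le3\sigma\sqrt n,\qquad \|\bar E_k\|_2\le3\sigma\sqrt{n/m_k},\qquad \|\bar E\|_2\le3\sigma\sqrt{n/M}.
\]
The distribution of the noise enters only through the following lemma.

\begin{lemma}\label{lem:noise}
$\mathbb P(\Enoise)\ge1-2(M+K+1)e^{-n/4}$.
\end{lemma}

We make three assumptions, each implied by the assumption with the same number in \citet{kagan}. The first rules out groups much larger than average.

\begin{assumption}\label{as:groups}
For a constant $c\ge1$, we have $m_k\le cM/K$ for all $k$.
\end{assumption}

The second bounds the group and individual signals from below. In the original notation one can take $b=\min(1,b_Q,b_R)$.

\begin{assumption}\label{as:signal}
For constants $b\in(0,1]$ and $\tau\in(1/2,1]$, all nonzero eigenvalues of the matrices $Q_k$ and $R_{k\ell}$ have magnitude at least $bn^\tau$.
\end{assumption}

The third quantifies the accuracy of the initializers.

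\begin{assumption}\label{as:init}
There are deterministic $r_k^{(I)}$ and $r^{(II)}$ such that, almost surely on $\Enoise$,
\[
\|S+Q_k-(S+Q_k)^{(0)}\|_2\le r_k^{(I)}\quad\text{for all }k,\qquad \|S-S^{(0)}\|_2\le r^{(II)} .
\]
\end{assumption}

To state the result compactly, put $\rho_R^{(k)}=\max_\ell\rho_{1k\ell}$, $\rho_R=\max_{\I}\rho_{1k\ell}$, $\rho_Q=\max_k\rho_{2k}$, and
\[
\Phi(\rho,m,s)=\rho\Bigl[\frac1m\vee s\vee n^{-\tau}\rho\Bigr]^{1/2}.
\]

\begin{theorem}\label{thm:main}
Suppose that model \eqref{eq:model} and Assumptions~\ref{as:groups}--\ref{as:init} hold, and that
\begin{equation}\label{eq:thresholds}
\begin{aligned}
\rho_{1k\ell}&\ge r_k^{(I)}+3\sigma\sqrt n, &\quad
\rho_{1k}&\ge 8b^{-1/2}\,\Phi\bigl(\rho_R^{(k)},m_k,s_{u,u}^{(k)}\bigr),\\
\rho_{2k}&\ge r^{(II)}+\rho_{1k}, &
\rho_2&\ge 8b^{-1/2}\bigl\{c^{1/2}\,\Phi(\rho_Q,K,s_{w,w})+\Phi(\rho_R,M,s_{u,u})\bigr\}.
\end{aligned}
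\end{equation}
Then, with probability at least $1-2(M+K+1)e^{-n/4}$, the estimates \eqref{eq:updates} satisfy, for all $(k,\ell)\in\I$,
\[
\begin{array}{lll}
\textnormal{(Stage I)} & \|\hat R_{k\ell}-R_{k\ell}\|_F\le4d_{k\ell}^{1/2}\rho_{1k\ell}, & \|\widehat{S+Q}_k-(S+Q_k)\|_F\le4(d_0+d_k)^{1/2}\rho_{1k},\\[3pt]
\textnormal{(Stage II)} & \|\hat Q_k-Q_k\|_F\le4d_k^{1/2}\rho_{2k}, & \|\hat S-S\|_F\le4d_0^{1/2}\rho_2,
\end{array}
\]
and each estimate is positive semi-definite (PSD) if its target is. In particular, taking equalities in \eqref{eq:thresholds} gives these conclusions with
\begin{equation}\label{eq:rates}
\begin{aligned}
\rho_{1k\ell}&\asymp r_k^{(I)}\vee n^{1/2}, &\qquad
\rho_{1k}&\asymp\Phi\bigl(\rho_R^{(k)},m_k,s_{u,u}^{(k)}\bigr),\\
\rho_{2k}&\asymp r^{(II)}\vee\rho_{1k}, &
\rho_2&\asymp\Phi(\rho_Q,K,s_{w,w})\vee\Phi(\rho_R,M,s_{u,u}),
\end{aligned}
\end{equation}
where the constants depend only on $b$ and $\sigma$, and for $\rho_2$ also on $c$.
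\end{theorem}

\begin{remark}
The error bounds and the rates \eqref{eq:rates} are exactly those of \citet[Theorem~4.1]{kagan}. For $n\ge3$ our probability exceeds their $1-(M+K+1)ne^{-C_0n}$ with $C_0=1/4$. Several of their hypotheses are not needed: upper bounds on eigenvalues, conditions on the spectra of $S$ and $S+Q_k$, growth conditions on $K$ and $M$, initial errors of order $o(n^\tau)$, and large $n$.
\end{remark}

\begin{remark}\label{rem:balance}
The original statement does not list the constant implicit in its assumption $m_k\asymp M/K$ among those on which the rates depend. This constant does enter the original choice of $\rho_2$, under the name $c_K$, and Appendix~\ref{app:balance} shows that no proof can avoid it.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the consistency theorem for GroupMultiNeSS from two elementary deterministic lemmas, one on a single thresholding error and one on a weighted average of such errors. They apply to any noise distribution for which $\Enoise$ is likely. They also give slightly more than we stated: using \eqref{eq:avg-sharp} in place of \eqref{eq:avg}, the same proof allows the term $n^{-\tau}\rho$ in $\Phi$ to be squared, provided $b^{-1/2}$ is replaced by $b^{-1}$ in \eqref{eq:thresholds}. Like the original result, ours covers one iteration of each stage and the identity link. The fully converged estimator and nonlinear links would require further arguments.

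\appendix

\section{Proofs}\label{app:proofs}

\subsection{Section \ref{sec:theory} proofs (Consistency)}\label{app:main}

The proof of the theorem uses Lemmas~\ref{lem:one} and~\ref{lem:avg}, which are proved in Section~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, we may assume that $\Enoise$ and the bounds of Assumption~\ref{as:init} hold. The four matrices thresholded in \eqref{eq:updates} equal $R_{k\ell}+N_{1k\ell}$, $S+Q_k+N_{1k}$, $Q_k+N_{2k}$, and $S+N_2$, where
\begin{align*}
N_{1k\ell}&=E_{k\ell}+S+Q_k-(S+Q_k)^{(0)},\\
N_{1k}&=\bar E_k-\frac1{m_k}\sum_{\ell=1}^{m_k}(\hat R_{k\ell}-R_{k\ell}),\\
N_{2k}&=N_{1k}+S-S^{(0)},\\
N_2&=\bar E-\frac1M\sum_{(k,\ell)\in\I}(\hat R_{k\ell}-R_{k\ell})-\sum_{k=1}^K\frac{m_k}{M}(\hat Q_k-Q_k).
\end{align*}
The targets have ranks at most $d_{k\ell}$, $d_0+d_k$, $d_k$, and $d_0$. By part~1 of Lemma~\ref{lem:one}, all conclusions follow once each $N$ is bounded in operator norm by the threshold with the same subscript. We check this in order, always applying Lemma~\ref{lem:avg} with $\gamma=bn^\tau$.

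\medskip\noindent\textbf{Stage I.}
First, $\|N_{1k\ell}\|_2\le3\sigma\sqrt n+r_k^{(I)}\le\rho_{1k\ell}$. Hence Lemma~\ref{lem:avg} applies to the errors $\hat R_{k\ell}-R_{k\ell}$. Using it within group $k$ with weights $1/m_k$, and noting that $3\sigma\sqrt n\le\rho_R^{(k)}$, we get
\[
\|N_{1k}\|_2\le \rho_R^{(k)}m_k^{-1/2}+7b^{-1/2}\Phi\bigl(\rho_R^{(k)},m_k,s_{u,u}^{(k)}\bigr)\le 8b^{-1/2}\Phi\bigl(\rho_R^{(k)},m_k,s_{u,u}^{(k)}\bigr)\le\rho_{1k}.
\]

\noindent\textbf{Stage II.}
Next, $\|N_{2k}\|_2\le\rho_{1k}+r^{(II)}\le\rho_{2k}$. Hence Lemma~\ref{lem:avg} also applies to the errors $\hat Q_k-Q_k$. Using it for all $M$ individual errors with weights $1/M$, and for the group errors with weights $m_k/M\le c/K$, we get
\[
\|N_2\|_2\le\rho_RM^{-1/2}+7b^{-1/2}\Phi(\rho_R,M,s_{u,u})+7(c/b)^{1/2}\Phi(\rho_Q,K,s_{w,w})\le\rho_2 .\qedhere
\]
\end{proof}

For the noise bound we use two classical facts about centered Gaussian processes $X,X'$ with continuous paths on the unit sphere \citep[Theorems~2.2.3 and~2.1.1]{adler}. If $\mathbb E(X_x-X_y)^2\le\mathbb E(X'_x-X'_y)^2$ for all $x,y$, then $\mathbb E\max X\le\mathbb E\max X'$ (Sudakov--Fernique). If $\mathbb EX_x^2\le v$ for all $x$, then $\mathbb P(\max X>\mathbb E\max X+u)\le e^{-u^2/(2v)}$ for $u>0$ (Borell--TIS).

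\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Each of the $M+K+1$ matrices $E_{k\ell}/\sigma$, $\sqrt{m_k}\bar E_k/\sigma$, $\sqrt M\bar E/\sigma$ is distributed as a symmetric matrix $G$ with independent standard normal entries on and above the diagonal. For symmetric $B$ we have $\mathbb E[\operatorname{tr}(GB)]^2=\sum_iB_{ii}^2+4\sum_{i<j}B_{ij}^2\le2\|B\|_F^2$. So on the unit sphere the process $X_x=x^\top Gx$ satisfies $\mathbb EX_x^2\le2$ and
\[
\mathbb E(X_x-X_y)^2\le2\|xx^\top-yy^\top\|_F^2=4\{1-(x^\top y)^2\}\le4\|x-y\|_2^2 .
\]
Comparison with $X'_x=2g^\top x$, where $g\sim\mathcal N(0,I_n)$, gives $\mathbb E\max X\le2\sqrt n$. Therefore $\mathbb P(\max X>3\sqrt n)\le e^{-n/4}$. The same holds for $-X$, so $\mathbb P(\|G\|_2>3\sqrt n)\le2e^{-n/4}$, and a union bound finishes the proof.
\end{proof}

\subsection{Technical lemmas}\label{app:lemmas}

We use Weyl's inequality \citep[Corollary~III.2.6]{bhatia}: if the symmetric matrices $Z$ and $Z+E$ have eigenvalues $z_1\ge\dots\ge z_n$ and $\mu_1\ge\dots\ge\mu_n$, then $|\mu_i-z_i|\le\|E\|_2$ for all $i$. The first lemma describes the size of one thresholding error and the directions in which it can be large.

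\begin{lemma}[One thresholding error]\label{lem:one}
Let $Z,E\in\mathbb R^{n\times n}$ be symmetric, with $\operatorname{rank}(Z)\le d$ and $\|E\|_2\le\rho$. Put $\hat Z=\T_\rho(Z+E)$ and $\Delta=\hat Z-Z$.
\begin{enumerate}
\item We have $\|\Delta\|_2\le2\rho$ and $\|\Delta\|_F\le4\rho\sqrt d$. If $Z$ is PSD, so is $\hat Z$.
\item Suppose the nonzero eigenvalues of $Z$ have magnitude at least $\gamma>0$, and let $P$ be the orthogonal projector onto $\operatorname{col}(Z)$. Then, for every unit vector $x$,
\[
|x^\top\Delta x|\le4\rho\|Px\|_2+\rho^2/\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Z+E=\sum_i\mu_iy_iy_i^\top$, with the eigenvalues ordered as above, so that $|\mu_i-z_i|\le\rho$.
\begin{enumerate}
\item Since $|t_\rho(\mu)-\mu|\le\rho$, we have $\|\Delta\|_2\le\|\hat Z-Y\|_2+\|E\|_2\le2\rho$. If $z_i=0$, then $t_\rho(\mu_i)=0$. Thus $\hat Z$ has rank at most $d$, the error $\Delta$ has rank at most $2d$, and $\|\Delta\|_F\le2\rho\sqrt{2d}\le4\rho\sqrt d$. If $z_i\ge0$, then $\mu_i\ge-\rho$ and $t_\rho(\mu_i)\ge0$, which gives the PSD claim.

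\item If $|\mu_i|>\rho$, then $z_i\ne0$, so $\gamma\le|z_i|\le|\mu_i|+\rho$ and
\[
\gamma\,|t_\rho(\mu_i)|\le(|\mu_i|+\rho)(|\mu_i|-\rho)\le\mu_i^2 .
\]
Otherwise $t_\rho(\mu_i)=0$. Hence $|t_\rho(\mu_i)|\le\mu_i^2/\gamma$ for every $i$. The vector $v=x-Px$ satisfies $Zv=0$ and $\|v\|_2\le1$, so
\[
|v^\top\Delta v|=|v^\top\hat Zv|\le\frac1\gamma\sum_i\mu_i^2(y_i^\top v)^2=\frac{\|Yv\|_2^2}{\gamma}=\frac{\|Ev\|_2^2}{\gamma}\le\frac{\rho^2}{\gamma}.
\]
Finally, $x^\top\Delta x-v^\top\Delta v=(Px)^\top\Delta(x+v)$, which by part~1 is at most $4\rho\|Px\|_2$ in absolute value.\qedhere
\end{enumerate}
\end{proof}

The second lemma averages the bound in part~2.

\begin{lemma}[Weighted average of errors]\label{lem:avg}
For $j=1,\dots,m$, let $Z_j,E_j\in\mathbb R^{n\times n}$ be symmetric with $\|E_j\|_2\le\rho_j\le\rho$, and put $\Delta_j=\T_{\rho_j}(Z_j+E_j)-Z_j$. Suppose the nonzero eigenvalues of each $Z_j$ have magnitude at least $\gamma>0$, and let $s=\max_{i\ne j}\cos(Z_i,Z_j)$. Then, for any weights $w_j\in[0,w]$ that sum to one,
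\begin{equation}\label{eq:avg}
\Bigl\|\sum_jw_j\Delta_j\Bigr\|_2\le7\rho\,\bigl[w\vee s\vee(\rho/\gamma)\bigr]^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a unit vector $x$, and let $P_j$ be the orthogonal projector onto $\operatorname{col}(Z_j)$. Put $u_j=P_jx/\|P_jx\|_2$, or $u_j=0$ if $P_jx=0$. Then $|u_i^\top u_j|\le s$ for $i\ne j$, so by the Cauchy--Schwarz inequality,
\[
\sum_jw_j\|P_jx\|_2=x^\top\sum_jw_ju_j\le\Bigl\|\sum_jw_ju_j\Bigr\|_2\le\Bigl(\sum_jw_j^2+s\sum_{i\ne j}w_iw_j\Bigr)^{1/2}\le(w+s)^{1/2}.
\]
Now average part~2 of Lemma~\ref{lem:one} over $j$ and maximize over $x$. Since $\sum_jw_j\Delta_j$ is symmetric, this gives
\begin{equation}\label{eq:avg-sharp}
\Bigl\|\sum_jw_j\Delta_j\Bigr\|_2\le4\rho(w+s)^{1/2}+\rho^2/\gamma .
\end{equation}
If $\rho\le\gamma$, then \eqref{eq:avg} follows because $\rho/\gamma\le(\rho/\gamma)^{1/2}$ and $4\sqrt2+1<7$. If $\rho>\gamma$, it follows from $\|\Delta_j\|_2\le2\rho$.
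\end{proof}

\section{Dependence on the balance of the groups}\label{app:balance}

This section justifies Remark~\ref{rem:balance} and is not used in the proof of Theorem~\ref{thm:main}.

Fix $K\ge2$, and let $M\to\infty$ through multiples of $2(K-1)$, with $M+K+1\le n$. Take $m_1=M/2$ and $m_k=M/(2K-2)$ for $k\ge2$, so that $m_k\asymp M/K$ with constants depending on $K$. Let each of $S,Q_k,R_{k\ell}$ be $n$ times the projector onto its own coordinate axis. Then $\tau=1$ and all cosines vanish. Initialize at the truth, and take $r_k^{(I)}=n^{1/2}$ and $r^{(II)}=n^{3/4}$. All assumptions of the original theorem hold.

Suppose the thresholds obey \eqref{eq:rates} with constants that depend only on $\sigma$ and the eigenvalue bounds, and so not on $K$. For large $n$ this means $\rho_{1k\ell}\asymp n^{1/2}$, $\rho_{2k}\asymp n^{3/4}$, and $\rho_2\asymp K^{-1/2}n^{3/4}$. Thresholding moves a matrix by at most the threshold in operator norm. So on $\Enoise$, the matrices $\hat R_{k\ell}-R_{k\ell}$ and $N_{2k}$ of Section~\ref{app:main} have norm $O(n^{1/2})$.

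Let $x$ be a unit vector spanning $\operatorname{col}(Q_1)$. Then
\[
x^\top(\hat Q_1-Q_1)x\le\|\hat Q_1\|_2-n\le-\rho_{21}+O(n^{1/2}).
\]
For $k\ge2$, part~2 of Lemma~\ref{lem:one} gives $|x^\top(\hat Q_k-Q_k)x|\le\rho_{2k}^2/n=O(n^{1/2})$. Hence
\[
\|\hat S-S\|_F\ge x^\top N_2x-\rho_2\ge\rho_{21}/2-\rho_2-O(n^{1/2}).
\]
If $K$ was fixed large enough, the right-hand side exceeds $4\rho_2=4d_0^{1/2}\rho_2$ for all large $n$. The bound for $\hat S$ then fails on $\Enoise$, so the constants in \eqref{eq:rates} must depend on the balance of the groups.

\end{document}
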